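# SHARP LOWER BOUNDS FOR SUBOPTIMAL CANONICAL CORRELATIONS: INDETERMINACY, STEP FUNCTIONS AND CLUSTERS IN ACE

Claude

*Autonomous unpublished manuscript*

Buja (1990) showed by example that ACE transforms can be ill determined at high correlation, and that clusters can turn them into step functions. We prove, for populations with one predictor, that at high correlation one of these effects must occur, and we find the best constants. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the functional canonical correlations, and suppose optimal transforms exist. If one of them has a unimodal distribution, then $1-\lambda_k^2\le k(2k-1)(1-\lambda_1^2)$. We also determine the best constant for every prescribed distribution of the transform. Without shape assumptions, if $\lambda_k<1$, a standardized optimal transform is within mean square $(1-\lambda_1^2)/(1-\lambda_k^2)$ of a function with $k$ values. A further sharp inequality shows how well a threshold on the transforms separates two clusters. Its proof lowers the constant in the improved Cheeger inequality for closed weighted manifolds from $8\sqrt2\,k$ to $\pi(k-1)$, for $k\ge2$.

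**1. Introduction.** The ACE method of Breiman and Friedman (1985) looks for transforms $\phi(X)$ and $\theta(Y)$ with the largest possible correlation. They form the leading nontrivial pair in a singular value decomposition, and they are well determined only if their singular value $\lambda_1$ stands apart from $\lambda_2,\lambda_3,\dots$. Buja (1990) computed the decomposition for several families. For normal distributions with correlation near 1, the later values crowd against $\lambda_1$. For mixtures of two separated product measures they vanish, but the transforms are nearly step functions. He pointed out that this evidence consisted of examples, and asked for general statements and diagnostics.

We ask how much better than these examples a distribution can behave. Can it have a high maximal correlation, a wide gap below it, and transforms which show no clustering? It cannot, and the obstruction can be measured exactly in three ways.

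1. *The distribution of one transform limits the gap.* If the optimal $\theta(Y)$ has distribution $F$, then $1-\lambda_k^2\le\mu_k(F)(1-\lambda_1^2)$, where $\mu_k(F)$ comes from a Sturm–Liouville problem. The constant is best possible for every $F$ (Sections 3 and 4). Its supremum over unimodal $F$ is $k(2k-1)$. For $k=2$ we also find its maximum given skewness and kurtosis (Section 5).
2. *A gap forces steps.* If $D_k$ is the least mean square error in approximating $\theta(Y)$ by a function with $k$ values, then $(1-\lambda_k^2)D_k\le1-\lambda_1^2$. The constant 1 is best possible (Section 6).
3. *A gap forces clusters.* Write $\lambda_j=\cos\kappa_j$, and suppose $0<\lambda_1<1$. Let $\beta\ge0$ be the best correlation obtainable by dichotomizing both transforms at a common threshold. Then $(1-\beta)/(2-\beta)\le\frac\pi2(k-1)\kappa_1^2/\kappa_k$ for $k\ge2$. The constant is best possible for each $k$ (Sections 7 and 8).

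The closest earlier work is in spectral graph theory. Kwok, Lau, Lee, Oveis Gharan and Trevisan (2013) discovered that a spectral gap forces approximate step functions, and deduced their improved Cheeger inequality. Liu (2014) extended both results to weighted manifolds. These papers have the right orders of magnitude for statements like 2 and 3; our contribution is the exact constants, obtained by different proofs. In our indexing, the step lemma of Kwok et al. (Lemma 3.1) uses $2k+3$ values and a factor 4, and that of Liu (Lemma 3.3) uses $2k+1$ values and a factor 2. We need $k$ values and the factor 1. Peyre (2013) gives the sharp comparison between maximal correlation and correlations of events when no gap is assumed. Drach, Berg, Ordentlich and Shayevitz (2026) use quantization errors to bound correlations of discrete transforms from above.

For statement 1 we know of no earlier sharp version. Its tools, exchangeable pairs and the zero bias density, are due to Stein (1986) and Goldstein and Reinert (1997). Serres (2022) applies Stein's method to the distribution of an eigenfunction in order to prove stability results for diffusions.

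Two limitations should be kept in mind. All results concern populations rather than samples. They are also informative mainly at high correlation, and "best possible" means that no smaller constant is valid for all distributions in the stated class. We do not determine the smallest $\lambda_k$ at each fixed $\lambda_1$.

**2. Canonical correlations and canonical angles.** Let $X$ and $Y$ take values in arbitrary measurable spaces. Write $E^X$ and $E^Y$ for the conditional expectations, and $L_2(X)$ and $L_2(Y)$ for the square-integrable functions of each variable, constants included. To avoid compactness assumptions, define

$$\lambda_k=\sup_{\dim S=k+1}\ \min_{0\ne g\in S}\frac{\|E^Xg\|}{\|g\|},\qquad S\subset L_2(Y),$$

with $\lambda_k=0$ if no such subspace exists. Then $\lambda_0=1$, $\lambda_1$ is the maximal correlation, and in the compact case these are the singular values in decreasing order. The *canonical angles* are $\kappa_k=\arccos\lambda_k\in[0,\pi/2]$.

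A *canonical pair* with value $\lambda\ge0$ consists of standardized transforms (mean 0, variance 1) with

$$E^X\theta(Y)=\lambda\phi(X),\qquad E^Y\phi(X)=\lambda\theta(Y).$$

Optimal transforms are the case $\lambda=\lambda_1$.

LEMMA 2.1. *Let $\rho>0$. If $2E[fg]\ge\rho(\|f\|^2+\|g\|^2)$ on a $(k+1)$-dimensional space of pairs $(f,g)\in L_2(X)\times L_2(Y)$, then $\lambda_k\ge\rho$.*

Indeed, on this space $f=0$ if and only if $g=0$, so the $g$'s fill a space of dimension $k+1$. Moreover, $\|f\|\,\|E^Xg\|\ge E[fg]\ge\rho\|f\|\,\|g\|$. □

**3. A lower bound from the distribution of one transform.** The idea is to use functions of a known canonical variate as trial transforms. Their loss of correlation can be bounded from marginal information alone.

Let $Z$ have a standardized distribution $F$, and put

$$h(t)=E[Z\,1\{Z>t\}],\qquad \mathcal E(f)=\int h(t)f'(t)^2\,dt.$$

The function $h$ is nonnegative. By Fubini's theorem, for Lipschitz $G$,

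$$E[ZG(Z)]=\int h(t)G'(t)\,dt. \tag{3.1}$$

In particular $\int h=1$. Define

$$\mu_k(F)=\inf_S\ \max_{0\ne f\in S}\frac{\mathcal E(f)}{E f(Z)^2},$$

where $S$ is spanned by $k+1$ Lipschitz functions which are linearly independent in $L_2(F)$. For a density $p$, these are the min–max values of $-(hf')'=\mu pf$. They do not change if $Z$ is rescaled.

CONVENTION. *Whenever $\mu_k(F)$ appears, $F$ has more than $k$ points of support.*

LEMMA 3.1. *Let $(Z,Z')$ be exchangeable with marginal $F$ and $E[Z'\mid Z]=rZ$. For Lipschitz $f$,*

$$\tfrac12E\big(f(Z)-f(Z')\big)^2\le(1-r)\,\mathcal E(f).$$

PROOF. Let $G$ be a primitive of $f'^2$. By the Cauchy–Schwarz inequality,

$$\big(f(Z)-f(Z')\big)^2\le(Z-Z')\big(G(Z)-G(Z')\big).$$

By exchangeability, the right side has expectation $2E[(Z-Z')G(Z)]=2(1-r)E[ZG(Z)]$. Now use (3.1). □

For independent $Z$ and $Z'$ this is the known inequality $\operatorname{Var}f(Z)\le\mathcal E(f)$ [Cacoullos (1982)]. Linear functions give equality, so $\mu_1(F)=1$.

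THEOREM 3.2. *Let $(\phi,\theta)$ be a canonical pair with value $\lambda$.*

(i) *If $F$ is the distribution of $\theta(Y)$, then $1-\lambda_k^2\le\mu_k(F)(1-\lambda^2)$.*

(ii) *If $F$ is the average of the distributions of $\phi(X)$ and $\theta(Y)$, then $1-\lambda_k\le\mu_k(F)(1-\lambda)$.*

PROOF. Fix $\mu>\mu_k(F)$ and a space $S$ as above on which $\mathcal E(f)\le\mu Ef(Z)^2$.

For (i), let $Z=\theta(Y)$, and let $Z'$ be a conditionally independent copy given $X$. Then $E[Z'\mid Z]=E[\lambda\phi(X)\mid Z]=\lambda^2Z$. For $g=f(\theta(Y))$ with $f\in S$, Lemma 3.1 gives

$$\|g\|^2-\|E^Xg\|^2=\tfrac12E\big(f(Z)-f(Z')\big)^2\le\mu(1-\lambda^2)\|g\|^2.$$

For (ii), let $(Z,Z')$ be $\phi(X)$ and $\theta(Y)$ in random order, so that $r=\lambda$. By Lemma 3.1, the pairs $(f(\phi(X)),f(\theta(Y)))$ satisfy the inequality of Lemma 2.1 with $\rho=1-\mu(1-\lambda)$. Hence $\lambda_k\ge\rho$, the case $\rho\le0$ being trivial. In both parts, let $\mu\downarrow\mu_k(F)$. □

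**4. Distributions which attain the constant.** For each $F$ we construct one family which shows that Theorem 3.2 is sharp for all $k$ at once. It is obtained by observing a stationary Markov process at two times. For normal $F$ it is the bivariate normal family.

THEOREM 4.1. *For every standardized $F$ and $0<\lambda<1$, there is a symmetric bivariate distribution with marginals $F$ for which the identity transforms are optimal and*

$$\lambda_k=\lambda^{\mu_k(F)}.$$

*Consequently, neither constant in Theorem 3.2 can be lowered, for any $F$ or $k$.*

PROOF. Let $\mathcal L$ consist of the Lipschitz functions on the convex hull of the support of $F$ which are affine on each gap of the support. This is a dense subspace of $L_2(F)$. Since $h$ is constant on each gap, affine interpolation across the gaps does not increase $\mathcal E$. Thus $\mu_k(F)$ may be computed within $\mathcal L$.

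The form $\mathcal E$ is closable on $\mathcal L$. To see this, suppose $f_n\to0$ in $L_2(F)$ and $f_n'\to w$ in $L_2(h\,dt)$. Along a subsequence, $f_n\to0$ on a subset of the support of full $F$-measure. Remove from this set any endpoint of the convex hull which is not an atom. For $x<y$ in the remaining set, $h$ is bounded away from 0 on $(x,y)$, so

$$\int_x^yw=\lim\big(f_n(y)-f_n(x)\big)=0.$$

A primitive of $w$ is therefore constant on a dense subset of the support, and it is affine on the gaps. Hence $w=0$.

Truncating a function to $[0,1]$ and interpolating again does not increase $\mathcal E$. The closure is thus a Dirichlet form, and its nonnegative self-adjoint operator $A$ generates a positivity preserving semigroup [Fukushima, Oshima and Takeda (2011), Theorems 3.1.1 and 1.4.1]. We have $A1=0$, and (3.1) says that the identity function is an eigenfunction with eigenvalue 1.

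Define the joint distribution by $E[f(X)g(Y)]=\langle f,\lambda^Ag\rangle$. Since $\mathcal L$ is a core for the form, the min–max values of $A$ are the $\mu_k(F)$. Hence $\lambda_k=\lambda^{\mu_k(F)}$, and in particular $\lambda_1=\lambda$. The last assertion follows as $\lambda\uparrow1$. □

REMARK. If $F$ has finite support, $I-(1-\lambda)A$ is a nonnegative definite Markov operator for $\lambda$ near 1, and it gives exact equality in Theorem 3.2(ii). On the other hand, $\lambda^{\mu_k(F)}$ is not itself a lower bound. The density $(1+xy)/4$ on $[-1,1]^2$ has uniformly distributed optimal transforms, $\lambda_1=\frac13$ and $\lambda_2=0$.

**5. Unimodal transforms and Pearson distributions.** We now replace $\mu_k(F)$ by numbers which require only the shape of $F$ or its first four moments.

Continuous functions which are polynomial on each half-line will serve as trial functions. This is legitimate when they lie in $L_2(F)$. By (3.1) and monotone convergence they have finite $\mathcal E$, and if they are held constant outside $[-L,L]$, both quadratic forms converge as $L\to\infty$.

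*Unimodality.* As usual, a unimodal distribution may have an atom at its mode.

THEOREM 5.1. *For $k\ge2$, the supremum of $\mu_k(F)$ over unimodal $F$ is $k(2k-1)$. Thus a canonical pair with unimodally distributed $\theta(Y)$ satisfies*

$$1-\lambda_k^2\le k(2k-1)(1-\lambda^2),$$

*and the constant is best possible, even for optimal pairs.*

PROOF. Put $m=2k-1$ and $C=km=m(m+1)/2$. After a change of sign the mode is at most 0, so $F$ has a nonincreasing density $p$ on $(0,\infty)$. Norms refer to $L_2(F)$.

We first deal with heavy tails. Suppose that for every $R$ some Lipschitz $f$ vanishing on $(-\infty,R]$ has $\mathcal E(f)<C\|f\|^2$. Multiplying by a cutoff $\chi(t/L)$ with large $L$ preserves this inequality, by dominated convergence. We can then choose $k+1$ such functions with disjoint compact supports, and $\mu_k(F)\le C$ follows.

Otherwise there is an $R>0$ such that $\mathcal E(f)\ge C\|f\|^2$ for all these $f$. Take $f=(g-R^m)_+$, where $g(t)=t_+\min(t_+,L)^{m-1}$ and $L>R$. Direct integration gives $t\int_0^tg'^2\le m^2g(t)^2/(2m-1)$. By (3.1),

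$$C\big(\|g\|-R^m\big)_+^2\le\mathcal E(f)\le\mathcal E(g)\le\frac{m^2}{2m-1}\|g\|^2.$$

Since $m^2/(2m-1)<C$, the norm $\|g\|$ stays bounded as $L\to\infty$. Hence $EZ_+^{2m}<\infty$.

Now write $p(t)=\int1\{t<s\}\,\nu(ds)$ for almost all $t>0$, with $\nu$ a positive measure. Then $h(t)=\frac12\int(s^2-t^2)_+\,\nu(ds)$. For an odd polynomial $P$ of degree at most $m$, expansion in Legendre polynomials on $[-s,s]$ gives

$$\frac12\int_0^s(s^2-t^2)P'(t)^2\,dt\le C\int_0^sP(t)^2\,dt.$$

Integrating with respect to $\nu$ shows that $\mathcal E(f)\le C\|f\|^2$ on the $k$-dimensional space of functions $f(t)=P(t_+)$. The function $\min(t,0)$ has quotient 1 and is orthogonal to this space in both forms. Hence $\mu_k(F)\le C$.

For sharpness, let $W$ be 0 with probability $1-\varepsilon$ and uniform on $(0,1)$ otherwise. In the coordinate of $W$, the function $h$ belonging to $W-EW$ is

$$\tfrac12\varepsilon(1-t)(1+t-\varepsilon)\ge\tfrac12\varepsilon(1-\varepsilon)(1-t^2),\qquad0<t<1.$$

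Every $(k+1)$-dimensional trial space contains a nonzero $f$ with $f(0)=0$ which is orthogonal on $(0,1)$ to the Legendre polynomials of degrees $1,3,\dots,m-2$. Its odd extension involves only degrees $m$ and higher. Therefore

$$\mathcal E(f)\ge(1-\varepsilon)C\,\varepsilon\int_0^1f^2=(1-\varepsilon)C\,Ef(W)^2.$$

Let $\varepsilon\downarrow0$ and apply Theorem 4.1. □

*Skewness and kurtosis.* Pearson distributions enter Buja's paper through the characterization of McGraw and Wagner (1968). Here they appear as extremal cases.

PROPOSITION 5.2. *Let $m_4>m_3^2+1$. Among standardized distributions with third and fourth moments $m_3$ and $m_4$, the maximum of $\mu_2(F)$ is*

$$\mu=\frac{4m_4-3m_3^2}{3(m_4-m_3^2-1)}.$$

*It is attained by the Pearson distribution with these moments.*

PROOF. Let $q(t)=t^2-m_3t-1$. By (3.1), the functions $1,t,q$ are orthogonal in both forms, with $\mathcal E(q)=\frac43m_4-m_3^2$ and $Eq(Z)^2=m_4-m_3^2-1$. As $\mu>\frac43$, we obtain $\mu_2(F)\le\mu$.

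For the converse, put $\tau=(tq'-\mu q)/2$. On the component of $\{\tau>0\}$ containing 0, take the Pearson density

$$p(t)\propto\frac1{\tau(t)}\exp\Big(-\int_0^t\frac{u\,du}{\tau(u)}\Big).$$

Then $(\tau p)'=-tp$ and $\tau p$ vanishes at both ends, so the mean is 0 and $h=\tau p$. The coefficient of $t^2$ in $\tau$ is $1-\mu/2<\frac13$, which makes the fourth moment finite. The relations $EZ^{j+1}=jE[\tau(Z)Z^{j-1}]$ for $j=1,2,3$ give the moments $1,m_3,m_4$.

Every three-dimensional trial space contains a nonzero $f$ vanishing at both zeros of $q$. Put $w=f^2/q$. Then $q'w$ is Lipschitz and $f'^2-q'w'=(f'-fq'/q)^2\ge0$. Applying (3.1) to $q'w$,

$$\mathcal E(f)\ge\int hq'w'=E\big[(Zq'(Z)-2\tau(Z))\,w(Z)\big]=\mu Ef(Z)^2.\qquad\square$$

For normal and semicircular $F$ the constants are 2 and $\frac83$. These are the slopes at $\rho=1$ of the quadratic singular values $\rho^2$ and $(4\rho^2-1)/3$, which Buja (1990), Section 11, gives for the normal distribution and the elliptic disk.

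**6. Step functions.** When $F$ has separated modes, $\mu_k(F)$ can be large and a wide gap is possible. We show that the transform must then be nearly discrete. The result holds for arbitrary transforms, canonical or not. Let

$$D_k(F)=\min_{c_1,\dots,c_k}E\min_j(Z-c_j)^2.$$

The minimum exists for every $F$ with finite variance [Graf and Luschgy (2000)].

THEOREM 6.1. *For every square-integrable $\theta(Y)$ with distribution $F$ and every $k\ge1$,*

$$(1-\lambda_k^2)\,D_k(F)\le E\operatorname{Var}[\theta(Y)\mid X].$$

*For a canonical pair the right side is $1-\lambda^2$. If $F$ has more than $k$ points of support, equality can occur with any prescribed $\lambda_k\in[0,1]$.*

The parametrization of sign patterns by a sphere, used in the proof, is borrowed from approximation theory; see Hobby and Rice (1965) and Pinkus (1985).

PROOF. For a unit vector $z\in\mathbb R^k$, divide the line into $k$ consecutive intervals with standard normal probabilities $z_1^2,\dots,z_k^2$. Let $f_z$ be continuous, with $f_z(0)=0$ and slope $\operatorname{sign}z_j$ on the $j$th interval. Put

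$$g_z=f_z(\theta(Y))-Ef_z(\theta(Y)).$$

The map $z\mapsto g_z$ is odd, and it is continuous in $L_2$ by dominated convergence.

On the centered elements of $L_2(Y)$, the spectral subspace of $E^YE^X$ for the interval $(\lambda_k^2,1]$ has dimension at most $k-1$. By the Borsuk–Ulam theorem, some $g_z$ is orthogonal to it. Since $f_z$ has Lipschitz constant 1,

$$(1-\lambda_k^2)\|g_z\|^2\le E\operatorname{Var}[g_z\mid X]\le E\operatorname{Var}[\theta(Y)\mid X].$$

When $\theta(Y)$ lies in the $j$th interval, $|g_z|=|\theta(Y)-c_j|$ for a constant $c_j$. Hence $\|g_z\|^2\ge D_k(F)$.

For equality, let $\theta(Y)=Y$, and let $J$ be the index of the nearest point in an optimal set $c_1,\dots,c_k$. Let $X$ report $J$ and, with probability $r$ independently of $Y$, also $Y$ itself. Then $E^YE^X=rI+(1-r)E^J$. Thus $\lambda_k^2=r$ and $E\operatorname{Var}[Y\mid X]=(1-r)D_k(F)$. □

REMARK 6.2. The constant 1 remains sharp for optimal pairs. For $k\ge2$, put mass $\varepsilon$ at 0 and mass $(1-\varepsilon)/2$ at $-1$. Spread the rest equally over $k-1$ points with mean 1, all within $\delta$ of 1. The indicator of 0 shows that $\mu_k\ge(1-\varepsilon)/\varepsilon$. As $\varepsilon\downarrow0$, we have $D_k\ge\varepsilon(1-\delta)^2(1+o(1))$, while the variance is at most $1+\delta^2$. After standardization, $\mu_kD_k$ therefore comes arbitrarily close to 1, and Theorem 4.1 applies.

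REMARK 6.3. The same proof applies to any reversible Markov operator, with its Dirichlet form on the right. It also covers several predictors. Define $\Lambda_k$ as in Section 2, with $E^X$ replaced by the projection onto the closed span of the additive functions of $X_1,\dots,X_p$. Enlarging the range of a projection cannot lower these values, so

$$(1-\Lambda_k^2)D_k(F)\le\min_jE\operatorname{Var}[\theta(Y)\mid X_j].$$

This makes precise Buja's warning about data with one essential predictor. The right side cannot be replaced by $1-\Lambda_1^2$: the sum of two independent standard normal predictors has $\Lambda_1=1$ and $\Lambda_2^2=\frac12$.

**7. An eigenvalue inequality for the exponential kernel.** To pass from steps in a transform to clusters in the joint distribution, we need the following analytic fact. The comparison with weights taking only the values 0 and 1 is in the spirit of Krein (1955).

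PROPOSITION 7.1. *Let $0\le a\le1$ be measurable on $\mathbb R$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the max–min values of the operator with kernel $e^{-|s-s'|/2}$ on $L_2(a\,ds)$. Then*

$$\sigma_1\le\pi(k-1)\sqrt{\sigma_k},\qquad k\ge2.$$

PROOF. The kernel is the reproducing kernel of the Sobolev space $\mathcal H$ with $\|\psi\|^2=\int(\psi'^2+\psi^2/4)$. Restricting $a$ to $[-R,R]$ does not increase $\sigma_k$, and $\sigma_1$ is recovered as $R\to\infty$. For such a restriction, the $\sigma_j$ are the eigenvalues of the form $\int a\psi^2$ on $\mathcal H$. They depend continuously on $a\in L_1$, because $|\psi(s)|\le\|\psi\|$. We may thus take $a$ positive and continuous on $[-R,R]$ and zero outside.

Put $\sigma=\sigma_k$ and $x=\sqrt\sigma/2$. The claim is $\sigma_1\le2\pi(k-1)x$. Since $\sigma_1\le4$, we may assume $x<2/\pi$. Define

$$\alpha=\arcsin x,\qquad\omega=\tfrac12\cot\alpha,\qquad B=\frac{\pi/2+\alpha}{\omega}=(\pi+2\alpha)\tan\alpha,$$

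so that $\omega^2+\frac14=1/\sigma$.

*Splitting at the zeros.* The eigenproblem is a regular Sturm–Liouville problem on $[-R,R]$, with $\psi'(\pm R)=\mp\psi(\pm R)/2$. Its $k$th eigenfunction has $k-1$ zeros. They divide the line into two half-lines and $k-2$ bounded cells, and the eigenfunction is the ground state of each cell. Hence

$$\int a\psi^2\le\sigma\|\psi\|^2 \tag{7.1}$$

on the subspace $\mathcal H_0$ of functions vanishing at these zeros.

Let $r(s)$ be the diagonal of the reproducing kernel of $\mathcal H_0^\perp$. On this complement, the map $\psi\mapsto\sqrt a\,\psi$ into $L_2(ds)$ has squared Hilbert–Schmidt norm $\int ar$. The squared norm of an operator is at most the sum of its squared norms on two orthogonal complements, so

$$\sigma_1\le\sigma+\int ar. \tag{7.2}$$

On each cell, $1-r$ is the diagonal of the Dirichlet Green function of $-d^2/ds^2+\frac14$. If the cell has length $2d\le\infty$ and $y$ is the distance to its nearest endpoint, this gives

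$$r=r_d(y)=1-\sinh y+(\cosh y-1)\coth d.$$

In particular $r_\infty(y)=e^{-y}$, and $r_d(y)$ is nonincreasing in $d$.

*The worst weight on a cell.* We claim that for some $b\le\min(d,B)$,

$$\int_{\rm cell}ar\le\int_{{\rm cell}\,\cap\{y\le b\}}r. \tag{7.3}$$

If $d\le\pi/(2\omega)$, take $b=d$. Otherwise the intermediate value theorem gives $b\in[\pi/(2\omega),\min(d,B)]$ with

$$\omega\cot\omega b=-\tfrac12\tanh\tfrac12(d-b).$$

Let $c(y)=\cosh\frac12(d-y)$, or $c(y)=e^{-y/2}$ if $d=\infty$. Define $\chi=\sin\omega y$ for $y\le b$, continue it by a multiple of $c(y)$, and set it to zero outside the cell. By the choice of $b$, $\chi$ is continuously differentiable inside the cell, where

$$-\chi''+\chi/4=\sigma^{-1}1\{y\le b\}\chi.$$

Multiplying by $\chi$, integrating and using (7.1), we get $\int(a-1\{y\le b\})\chi^2\le0$.

The ratio $r/\chi^2$ is nonincreasing in $y$, for two reasons. First, $r/c^2$ is constant if $d=\infty$, and otherwise

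$$\frac r{c^2}=\frac2{\sinh d}\cdot\frac{\cosh(d-y)-e^{-d}}{\cosh(d-y)+1},$$

which decreases in $y$. Second, $\chi'c-\chi c'$ decreases on $[0,b]$ and vanishes from $b$ on, so $\chi/c$ is nondecreasing.

Let $\gamma>0$ be the value of $r/\chi^2$ at $b$. Since $0\le a\le1$, we have $(a-1\{y\le b\})(r-\gamma\chi^2)\le0$ throughout the cell. Integration proves (7.3).

*Adding the cells.* Put $M=1-e^{-B}$. By (7.3), each half-line contributes at most $M$ to $\int ar$. Each bounded cell contributes at most

$$2\int_0^br_b(y)\,dy=2\Big(1-e^{-b}\frac b{\sinh b}\Big)\le2\Big(M+\frac{M^2}6\Big).$$

Here we used $b/\sinh b\ge1-b^2/6$ and $b^2e^{-b}\le(1-e^{-b})^2$.

It remains to check that

$$M\le\pi x-2x^2. \tag{7.4}$$

This is trivial if the right side is at least 1. Otherwise $x$ lies below both (positive) roots of $1-\pi x+2x^2$, and $x<\frac12$. Factoring the quadratic shows that the power series of its negative logarithm has positive coefficients. Hence

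$$-\log(1-\pi x+2x^2)\ge\pi x+\frac{\pi^2-4}2x^2+\frac{\pi^3-6\pi}3x^3\ge\pi x+\frac83x^2+\pi x^3.$$

For $x<\frac12$ we have $\tan\alpha\le x+x^3$ and $\tan^2\alpha\le\frac43x^2$. The last expression is therefore at least $\pi\tan\alpha+2\tan^2\alpha\ge B$, which proves (7.4).

Since $\pi^2/6<2$, (7.4) bounds the contribution of each bounded cell by $2\pi x$. The two half-lines together contribute at most $2\pi x-4x^2=2\pi x-\sigma$. Now (7.2) gives $\sigma_1\le2\pi(k-1)x$. □

The exponential kernel is relevant because it is the correlation of two threshold indicators on the logit scale.

COROLLARY 7.2. *Let $Z$ have finite positive variance and distribution function $F$, with a density $p$ outside a closed Lebesgue null set. Let $w\ge0$ be integrable and vanish almost everywhere outside $\{0<F<1\}$. Suppose that, for some $H>0$,*

$$wp\ge H^2F^2(1-F)^2\quad\text{a.e.}$$

*Let $\sigma_j$ be the supremum, over $j$-dimensional spaces of bounded functions $f'$ in $L_2(w)$, of $\min\operatorname{Var}f(Z)/\int wf'^2$. Then $H\sigma_1\le\pi(k-1)\sqrt{\sigma_k}$ for $k\ge2$.*

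PROOF. Work on the interior of $\{0<F<1\}$ with the null set removed. There $s(t)=\log[F(t)/(1-F(t))]$ is strictly increasing and locally absolutely continuous, with $s'>0$ a.e. On its image put

$$a=\frac{F^2(1-F)^2}{wp}\le H^{-2},\qquad\psi=\frac{wf'}{\sqrt{F(1-F)}},$$

and let $a=0$ elsewhere. The map $f'\mapsto\psi$ is an isometry of $L_2(w\,dt)$ onto $L_2(a\,ds)$. Hoeffding's covariance formula gives

$$\operatorname{Var}f(Z)=\iint\big[F(t\wedge t')-F(t)F(t')\big]f'(t)f'(t')\,dt\,dt'=\iint e^{-|s-s'|/2}(a\psi)(s)(a\psi)(s')\,ds\,ds'.$$

This form is bounded, and bounded $f'$ are dense. Apply Proposition 7.1 to $H^2a$. □

**8. Clusters.** Two separated clusters amount to an event in $X$ and an event in $Y$ whose indicators have correlation near 1. Given standardized transforms, let $\beta$ be the least nonnegative number which bounds

$$\operatorname{corr}\big(1\{\phi(X)>c\},\,1\{\theta(Y)>c\}\big)$$

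from above for all $c$ at which this correlation is defined.

THEOREM 8.1. *Let $\phi(X)$ and $\theta(Y)$ be standardized, with correlation $\cos\kappa$ and $0<\kappa<\pi/2$. If $k\ge2$ and $\lambda_k<1$, then*

$$\frac{1-\beta}{2-\beta}\le\frac\pi2(k-1)\frac{\kappa^2}{\kappa_k}.$$

*For each $k$ the constant is best possible, even for optimal transforms of finite tables and with $\beta$ maximized over all pairs of events.*

The proof joins $\phi(X)$ to $\theta(Y)$ by a sine curve. This is the device by which von Below (1985) relates the spectrum of a graph to that of the corresponding network of intervals.

PROOF. For $0<\eta<\pi$ and $u$ with a square-integrable derivative,

$$\int_0^1(u'^2-\eta^2u^2)\,dt\ge\frac\eta{\sin\eta}\Big[\big(u(0)^2+u(1)^2\big)\cos\eta-2u(0)u(1)\Big]. \tag{8.1}$$

Equality holds when $u''=-\eta^2u$. The general case follows by subtracting the solution with the same end values and applying Wirtinger's inequality. Define the random curve

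$$G(t)=\frac{\phi(X)\sin\kappa(1-t)+\theta(Y)\sin\kappa t}{\sin\kappa}.$$

Let $Z=G(T)$, where $T$ is uniform on $[0,1]$ and independent of $(X,Y)$, and let $F$ be its distribution function. Then $EZ=0$, and equality in (8.1) gives $EG'(T)^2=\kappa^2\operatorname{Var}Z$.

With sums over the solutions $t\in[0,1]$ of $G(t)=c$, put

$$N(c)=E\sum1,\qquad w(c)=E\sum|G'(t)|,\qquad p(c)=E\sum|G'(t)|^{-1}.$$

Unless $G\equiv0$, its derivative has at most one zero. By change of variables, $p$ is thus a density of $Z$ away from 0, and $\int wf'^2=E\int_0^1[(f\circ G)']^2$ for Lipschitz $f$. By the Cauchy–Schwarz inequality, $wp\ge N^2$ a.e.

We next bound $N$ from below. Put $\delta=1-\beta$, which we may assume positive. Let $U$ and $V$ be the two indicators at threshold $c$, and let $v=(EU+EV)/2$. If $U\ne V$, the curve meets the level $c$. Hence

$$N(c)\ge E(U-V)^2\ge\delta(\operatorname{Var}U+\operatorname{Var}V)+(EU-EV)^2\ge2\delta v(1-v).$$

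The length of $\{t:G(t)>c\}$ differs from $(U+V)/2$ by at most half the number of solutions of $G(t)=c$. Therefore $|1-F(c)-v|\le N(c)/2$, and

$$F(c)(1-F(c))\le v(1-v)+\frac{N(c)}2\le\frac{1+\delta}{2\delta}N(c).$$

Corollary 7.2 thus applies with $H=2\delta/(1+\delta)$. The identity function gives $\sigma_1\ge\kappa^{-2}$, so it suffices to show that $\sigma_k\le\kappa_k^{-2}$.

Suppose not. After adjoining the constants, there are then $0<\eta<\kappa_k$ and a $(k+1)$-dimensional space of random curves $u=f\circ G$ with $E\int u'^2\le\eta^2E\int u^2$. By Wirtinger's inequality, no nonzero member vanishes almost surely at both ends. By (8.1), the pairs $(u(0),u(1))$ satisfy Lemma 2.1 with $\rho=\cos\eta$. This gives $\lambda_k\ge\cos\eta>\cos\kappa_k$, a contradiction.

*Sharpness: a staircase between two cells.* Fix $n>2(k-1)$. Take a path with $n+2$ edges whose vertices are alternately rows and columns of a table. Its edges are the occupied cells. Give each of the $n$ inner edges probability $\varepsilon$ and each end edge probability $(1-n\varepsilon)/2$, and let $\varepsilon\downarrow0$.

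The positive canonical correlations are the positive eigenvalues of the random walk on this weighted path. Its transition matrix converges to a block triangular matrix with eigenvalues $\pm1$, each twice, and $\cos(j\pi/n)$ for $1\le j<n$. Hence $\kappa_k\to(k-1)\pi/n$. The trial function equal to $-1$ and $1$ on the two end edges and linear in between gives $1-\lambda_1\le(2+o(1))\varepsilon/n$. Thus $\kappa_1^2\le(4+o(1))\varepsilon/n$, and

$$\frac\pi2(k-1)\frac{\kappa_1^2}{\kappa_k}\le(2+o(1))\varepsilon.$$

There are finitely many pairs of nontrivial events, and each event has limiting probability $0$, $\frac12$ or $1$. Since the path is connected, the two indicators differ on at least one edge. If both limiting probabilities are 0, or both are 1, the limiting correlation is therefore below 1. If the limits differ, it is at most 0. If both are $\frac12$, then

$$1-\operatorname{corr}(U,V)=2P(U\ne V)+O(\varepsilon^2)\ge2\varepsilon+O(\varepsilon^2).$$

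Hence $(1-\beta)/(2-\beta)\ge(2+o(1))\varepsilon$, and the ratio of the two sides of the inequality tends to 1. □

For small angles, the theorem reads

$$1-\beta\le\big(\pi/\sqrt2+o(1)\big)(k-1)\frac{1-\lambda_1}{\sqrt{1-\lambda_k}},$$

which is the form of the inequality of Kwok et al. On a manifold no interpolation is needed, and we obtain the following improvement of Liu (2014), Theorem 1.6, where the constant is $8\sqrt2\,k$.

COROLLARY 8.2. *Consider a closed connected weighted Riemannian manifold of total mass 1, with Cheeger constant $H$ and Laplace eigenvalues $0=\nu_0<\nu_1\le\nu_2\le\cdots$. Then*

$$H\le\pi(k-1)\frac{\nu_1}{\sqrt{\nu_k}},\qquad k\ge2.$$

PROOF. Let $Z$ be a smooth nonconstant function. By Sard's theorem its critical values form a closed null set. At a regular value, let $N$, $w$ and $p$ be the weighted integrals of $1$, $|\nabla Z|$ and $|\nabla Z|^{-1}$ over the level set. Then $wp\ge N^2\ge H^2F^2(1-F)^2$, and Corollary 7.2 applies by the coarea formula. The min–max principle gives $\sigma_k\le1/\nu_k$, while $\sigma_1\ge\operatorname{Var}Z/E|\nabla Z|^2$. The last ratio can be made arbitrarily close to $1/\nu_1$. □

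**9. Conclusions.** For population ACE with one predictor and $\lambda_1<1$, the results have the following practical content.

1. The distribution of one transform, together with its correlation, bounds every later canonical correlation from below. At high correlation, a near tie can thus be detected without computing further transforms (Section 3).
2. If that distribution is unimodal, $1-\lambda_2^2$ is at most six times $1-\lambda_1^2$. If it has the skewness and kurtosis of the normal, the factor is two (Section 5).
3. If $(1-\lambda_2^2)/(1-\lambda_1^2)$ is large, the transform is nearly two-valued (Section 6). If $\lambda_2$ stays away from 1 as $\lambda_1\to1$, a single threshold yields two clusters with $1-\beta=O(1-\lambda_1)$ (Section 8).

The constants are fixed by three kinds of examples: a stationary Markov process for each prescribed marginal, an atom beside a thin uniform tail for the unimodal class, and two heavy cells joined by a staircase for clusters.

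## REFERENCES

BREIMAN, L. and FRIEDMAN, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80** 580–598.

BUJA, A. (1990). Remarks on functional canonical variates, alternating least squares methods and ACE. *Ann. Statist.* **18** 1032–1069.

CACOULLOS, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* **10** 799–809.

DRACH, D., BERG, T., ORDENTLICH, O. and SHAYEVITZ, O. (2026). Maximal correlation under cardinality constraints. arXiv:2608.16397.

FUKUSHIMA, M., OSHIMA, Y. and TAKEDA, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. de Gruyter, Berlin.

GOLDSTEIN, L. and REINERT, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7** 935–952.

GRAF, S. and LUSCHGY, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer, Berlin.

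HOBBY, C. R. and RICE, J. R. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* **16** 665–670.

KREIN, M. G. (1955). On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. *Amer. Math. Soc. Transl. (2)* **1** 163–187.

KWOK, T. C., LAU, L. C., LEE, Y. T., OVEIS GHARAN, S. and TREVISAN, L. (2013). Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. In *Proc. 45th ACM Symposium on Theory of Computing* 11–20. arXiv:1301.5584.

LIU, S. (2014). An optimal dimension-free upper bound for eigenvalue ratios. arXiv:1405.2213.

MCGRAW, D. K. and WAGNER, J. (1968). Elliptically symmetric distributions. *IEEE Trans. Inform. Theory* **14** 110–120.

PEYRE, R. (2013). Sharp equivalence between $\rho$- and $\tau$-mixing coefficients. *Studia Math.* **216** 245–270.

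PINKUS, A. (1985). *n-Widths in Approximation Theory*. Springer, Berlin.

SERRES, J. (2022). Stability of higher order eigenvalues in dimension one. arXiv:2205.15594.

STEIN, C. (1986). *Approximate Computation of Expectations*. IMS, Hayward, Calif.

VON BELOW, J. (1985). A characteristic equation associated to an eigenvalue problem on $c^2$-networks. *Linear Algebra Appl.* **71** 309–325.
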